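# FACTORIZATION OF SOME SYSTEMS OF GENERAL VARIATIONAL INCLUSIONS AND A CONVERSE TO BALL'S EXTENSION THEOREM FOR ℓ₂-SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of general variational inclusions is reduced to an ordinary system by writing its mappings in the form $F(x,y)=\tilde F(g_1(x),g_2(y))$. We ask whether the factor $\tilde F$ can be defined on the whole space and remain strongly monotone and Lipschitz continuous, when $x$ lies in a Hilbert space and $y$ in a Banach space $E$. For $E=\ell_2(Z)$, we prove that this is always possible if and only if $Z$ has Markov type 2. Hence $Z$ has Markov type 2 if and only if every Hilbert-valued Lipschitz mapping on a subset of $\ell_2(Z)$ has a Lipschitz extension. For infinite-dimensional $E=L_q$, $1\le q<2$, we prove that a factor which is Lipschitz in the first variable can always be chosen $q/2$-Hölder in the second on bounded sets. This exponent is optimal, even when $g_2$ is the identity.

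**Keywords:** System of general variational inclusions; strong monotonicity with respect to a mapping; $q$-uniformly smooth space; Markov type; Lipschitz extension; sensitivity analysis.

**2020 AMS Subject Classifications:** 47J22, 47H05, 46B85, 54C20

## 1. Introduction

Extending work of Adly [1], Khan [8] studied a system of general variational inclusions in a product $E_1\times E_2$, where $E_i$ is $q_i$-uniformly smooth and the two exponents may differ. Its mappings are strongly accretive and Lipschitz continuous only with respect to auxiliary mappings $g_1,g_2$. The existence proof and the Mann type algorithm in [8] remove $g_1,g_2$ by choosing preimages. The reduced mappings are then defined on $g_1(E_1)\times g_2(E_2)$, but they are used on all of $E_1\times E_2$. It is natural to ask whether they extend to that space with the same kind of properties, and what part the second exponent plays.

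In Hilbert spaces, Lipschitz mappings extend by the theorem of Kirszbraun [9], and monotone mappings also extend; see Minty [12]. Ryu et al. [17] showed that the two properties cannot always be kept together with the same constants. Kopecká [10] proved that Kirszbraun extensions can be chosen to depend continuously on the data. Ciosmak [6] studied the rate of this dependence when the Lipschitz constant is kept fixed.

For Banach domains, Ball [3] introduced Markov type and proved that Hilbert-valued Lipschitz mappings extend from any subset of a space of Markov type 2. Naor, Peres, Schramm and Sheffield [15] proved that $q$-uniformly smooth spaces have Markov type $q$. Johnson and Lindenstrauss [7] and Naor [14] showed that extension from arbitrary subsets of $L_q$, $1<q<2$, fails for Lipschitz mappings and for Hölder exponents above $q/2$, respectively. These counterexamples use the particular geometry of $L_q$. We know of no earlier result that derives Markov type from an extension property.

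In this paper $E_1$ is a Hilbert space, so there is no obstruction when the second variable is frozen. We first adapt Ball's argument to obtain strongly monotone factors when $E_2$ has Markov type $q$ (Theorem 1).

Next, we prove our main result: for $E_2=\ell_q(Z)$, $1<q\le2$, Markov type $q$ is also necessary (Theorem 2). The proof turns Markov chains that violate Ball's inequality into a mapping without a regular factor. It takes $g_2$ to be the identity, so nothing has to be extended in the Banach variable. For $q=2$ we obtain a converse to Ball's theorem for the spaces $\ell_2(Z)$ (Corollary 2).

Finally, for Lipschitz data and infinite-dimensional $E_2=L_q$, $1\le q<2$, we show that the best Hölder exponent of a factor on bounded sets is exactly $q/2$ (Theorem 3).

## 2. System of Variational Inclusions and Its Factors

All spaces are real. Throughout, $H$ is a Hilbert space, $E$ and $Z$ are Banach spaces, and $t_+=\max\{t,0\}$. We write $\ell_q(Z)$ for the $q$-summable sequences in $Z$, and $\ell_q^N(Z)$ for those of length $N$.

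Let $g_1:H\to H$, $g_2:E\to E$, $F:H\times E\to H$ and $G:H\times E\to E$ be mappings, and let $M_1,M_2$ be $m$-accretive. After the inner mappings $A_i,B_i$ are absorbed into $F$ and $G$, the system of [8] reads
$$F(x,y)+M_1(g_1(x))\ni0,\qquad G(x,y)+M_2(g_2(y))\ni0. \tag{1}$$
We study its Hilbert-valued component $F$.

**Definition 1.** Let $0<\alpha\le\beta$, $\sigma>0$ and $0<\theta\le1$. With respect to $(g_1,g_2)$, the mapping $F$ is called

(i) *$\alpha$-strongly monotone*, if for all $x,x',y$,
$$\langle F(x,y)-F(x',y),g_1(x)-g_1(x')\rangle\ge\alpha\|g_1(x)-g_1(x')\|^2;$$

(ii) *$(\beta,\sigma,\theta)$-continuous*, if for all $x,x',y,y'$,
$$\|F(x,y)-F(x',y')\|\le\beta\|g_1(x)-g_1(x')\|+\sigma\|g_2(y)-g_2(y')\|^\theta;$$

(iii) *$\theta$-admissible*, if (i) and (ii) hold for some $\alpha,\beta,\sigma$.

The case $\theta=1$ is the one used in [8].

**Definition 2.** A *factor* of $F$ is a mapping $\tilde F:H\times E\to H$ with $F(x,y)=\tilde F(g_1(x),g_2(y))$ for all $x,y$. Properties of a factor are always understood with respect to the identity mappings. A factor is called

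(i) a *$\theta$-factor*, if it is $\theta$-admissible;

(ii) a *local $\theta$-factor*, if $\tilde F(\cdot,v)$ is strongly monotone and Lipschitz with constants independent of $v$, and each bounded subset of $H\times E$ has a constant $\sigma'$ such that $\|\tilde F(u,v)-\tilde F(u,v')\|\le\sigma'\|v-v'\|^\theta$ on it.

For admissible $F$, the formula $F_0(g_1(x),g_2(y))=F(x,y)$ defines a mapping on $g_1(H)\times g_2(E)$. The factors of $F$ are exactly the extensions of $F_0$.

**Definition 3** [3, 15]. Let $1\le q\le2$. The space $E$ has *Markov type $q$* with constant $\mu\ge1$ if
$$\sum_{i,j}\pi_i(A^t)_{ij}\|z_i-z_j\|^q\le\mu^q\,t\sum_{i,j}\pi_iA_{ij}\|z_i-z_j\|^q \tag{2}$$
for every finite stochastic matrix $A$, every positive probability vector $\pi$ with $\pi_iA_{ij}=\pi_jA_{ji}$, all $z_i\in E$ and all integers $t\ge1$.

Every Banach space has Markov type 1, by the triangle inequality. We use two further facts.

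**Lemma 1** [3, 15]. *Hilbert spaces have Markov type 2 with constant 1. Every $q$-uniformly smooth Banach space, $1<q\le2$, has Markov type $q$.*

### 2.1. Existence of Factors

The next proof is Ball's argument [3] with the two variables kept apart. The constant of the Hilbert variable does not change, and this is what will preserve monotonicity.

**Lemma 2.** *Let $E$ have Markov type $q$ with constant $\mu$. Let $D\subset H\times E$ be nonempty, let $a,b>0$, and let $f:D\to H$ satisfy*
$$\|f(u,v)-f(u',v')\|^2\le a\|u-u'\|^2+b\|v-v'\|^q .$$
*Then $f$ has an extension to $H\times E$ that satisfies this inequality with $3\mu^qb$ in place of $b$.*

**Proof.** Write points as $i=(u_i,v_i)$, and put
$$d_{ij}=\|v_i-v_j\|^q,\qquad c_{ij}=a\|u_i-u_j\|^2+3\mu^qb\,d_{ij}.$$
The required inequalities are weakly closed conditions, and comparison with one fixed point of $D$ confines each value to a weakly compact ball. By Tychonoff's theorem, it suffices to extend $f$ from a nonempty finite set $P\subset D$ to $P\cup Q$, where $Q$ is finite and disjoint from $D$.

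Consider the arrays $(t_{ij})$ with $t_{ij}\ge\|h_i-h_j\|^2$ for some extension $h$ with values in the convex hull of $f(P)$. They form a closed convex set. If it does not contain $(c_{ij})$, separation gives symmetric weights $w_{ij}\ge0$ such that
$$\sum_{i,j}w_{ij}c_{ij}<\min_h\sum_{i,j}w_{ij}\|h_i-h_j\|^2. \tag{3}$$
After a small increase, all the weights are positive.

For $i\in Q$ and $r\in P$, put $k_i=\sum_{s\in P}w_{is}$, $K=\operatorname{diag}(k_i)$ and $B_{ir}=w_{ir}/k_i$. For large $\lambda$ there is a stochastic matrix $A$ on $Q$ with $A_{ij}=w_{ij}/(\lambda k_i)$ for $i\ne j$. Put
$$C=(I+\lambda(I-A))^{-1}=\sum_{t\ge0}\frac{\lambda^t}{(1+\lambda)^{t+1}}A^t,\qquad\Lambda=B^{\mathsf T}KCB .$$
The matrices $B,C$ are stochastic, and $KA,KC,\Lambda$ are symmetric and nonnegative. Row $r$ of $\Lambda$ has sum $\sum_{i\in Q}w_{ir}$.

The quadratic function in (3) is minimized by $h|_Q=CBf$, which takes values in the convex hull of $f(P)$. Substitution shows that the minimum is
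$$\sum_{r,s\in P}(w_{rs}+\Lambda_{rs})\|f_r-f_s\|^2. \tag{4}$$
The same formula gives the unconstrained minimum for the boundary data $(u_r)$. Hence
$$\sum_{r,s\in P}(w_{rs}+\Lambda_{rs})\|u_r-u_s\|^2\le\sum_{i,j}w_{ij}\|u_i-u_j\|^2. \tag{5}$$

The geometric distribution defining $C$ has mean $\lambda$. So (2) gives
$$\sum_{i,j\in Q}k_iC_{ij}d_{ij}\le\mu^q\sum_{i,j\in Q}w_{ij}d_{ij}.$$
Since $d_{rs}\le3(d_{ri}+d_{ij}+d_{js})$, it follows that
$$\sum_{r,s\in P}\Lambda_{rs}d_{rs}\le6\sum_{i\in Q,\,r\in P}w_{ir}d_{ir}+3\mu^q\sum_{i,j\in Q}w_{ij}d_{ij}. \tag{6}$$
By (5), (6) and the hypothesis on $f$, the number (4) is at most $\sum w_{ij}c_{ij}$. This contradicts (3). ∎

**Theorem 1.** *Let $E$ have Markov type $q$ with constant $\mu$. Let $F$ be $\alpha$-strongly monotone and $(\beta,\sigma,q/2)$-continuous with respect to $(g_1,g_2)$, and put $\kappa=\beta/\alpha$. Then $F$ has a factor that is $\alpha/4$-strongly monotone and $(2\kappa\beta,\ 3\kappa\mu^{q/2}\sigma,\ q/2)$-continuous.*

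**Proof.** Put $\rho=\alpha/\beta^2$, $\tau=1/(2\kappa^2)$ and $f(u,v)=u-\rho F_0(u,v)$. Expanding the square gives
$$\|f(u,v)-f(u',v)\|^2\le(1-2\tau)\|u-u'\|^2 .$$
The domain of $f$ is a product, so the triangle and Cauchy–Schwarz inequalities yield
$$\|f(u,v)-f(u',v')\|^2\le(1-\tau)\|u-u'\|^2+\tau^{-1}\rho^2\sigma^2\|v-v'\|^q .$$
Let $\tilde f$ be the extension from Lemma 2, and set $\tilde F(u,v)=(u-\tilde f(u,v))/\rho$. This is a factor of $F$. Its modulus of strong monotonicity is at least $(1-\sqrt{1-\tau})/\rho\ge\alpha/4$. Its Lipschitz constant in $u$ is at most $2/\rho=2\kappa\beta$, and its Hölder constant in $v$ is at most $\sqrt6\,\kappa\mu^{q/2}\sigma$. ∎

**Corollary 1.** *If $E$ has Markov type $q$, then every 1-admissible mapping has a local $q/2$-factor.*

**Proof.** Fix $v_0\in g_2(E)$. For $k=0,1,\dots$, restrict $F_0$ to the points with $\|v-v_0\|\le k+1$. This restriction is $q/2$-Hölder in $v$. The preceding proof extends it to a mapping $\tilde F_k$ whose constants in $u$ do not depend on $k$.

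The functions $\psi_k(v)=(1-|\,\|v-v_0\|-k\,|)_+$ form a Lipschitz partition of unity, and only finitely many are nonzero on any bounded set. Thus $\sum_k\psi_k(v)\tilde F_k(u,v)$ is a local $q/2$-factor. ∎

**Remark 1.** The multiplier $\kappa$ in the coupling constant is needed even for $H=\mathbb R^3$, $E=\mathbb R$, $g_2=I$ and $q=2$. Let $k\ge4$, and let the range of $g_1$ consist of $p_\pm=(\pm1,0,2/k)$ and $p'_\pm=(0,\pm1,-2/k)$. With $s=\min\{1,v_+\}$, put
$$F_0(p_\pm,v)=p_\pm+(\pm8s,0,-k),\qquad F_0(p'_\pm,v)=p'_\pm+(0,\pm8(1-s),k).$$
Definition 1 holds with $\alpha=1$, $\beta=2k+1$, $\sigma=8$ and $\theta=1$.

Let $\tilde F$ be any factor that is monotone in $u$. Adding the inequalities for the pairs $(0,p_\pm)$ at $v=0$ shows that the third coordinate of $\tilde F(0,0)$ is at most $2/k-k/2$. The pairs $(0,p'_\pm)$ at $v=1$ show that the third coordinate of $\tilde F(0,1)$ is at least $k/2-2/k$. So the coupling constant of $\tilde F$ is at least $k-4/k\ge\kappa\sigma/24$.

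## 3. Mappings without Regular Factors

### 3.1. Markov Chains and Graphs of Large Girth

Given $A,\pi$ as in Definition 3 and points $z_i\in Z$, put
$$\delta(k)=\Big(\sum_{i,j}\pi_i(A^k)_{ij}\|z_i-z_j\|^q\Big)^{1/q}.$$
We first turn these averages into exact distances. We use tree-indexed Markov chains [4] and finite models of invariant processes on a free group, an idea found in Bowen [5]. The path metric of a graph $\Gamma$ is denoted by $d_\Gamma$.

**Lemma 3.** *Suppose that $A$ and $\pi$ have rational entries, and let $n\ge1$. There are a finite connected 4-regular graph $\Gamma$ of girth greater than $2n$, an integer $N$, and a mapping $\iota$ from its vertices to $\ell_q^N(Z)$ such that $\|\iota(a)\|\le\max_i\|z_i\|$ and*
$$\|\iota(a)-\iota(a')\|=\delta(d_\Gamma(a,a'))\qquad\text{whenever }d_\Gamma(a,a')\le n. \tag{7}$$
*Moreover,*
$$\delta(T)\le2\delta(k)+\delta(1)\qquad(1\le T\le k\le n). \tag{8}$$

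**Proof.** Let $\mathbb F$ be the free group on two generators, viewed as a tree with edges $\{w,sw\}$ for generators $s$. Give the identity a random state with law $\pi$. Propagate states outwards along the edges, independently, using $A$.

The probability of a given labelling of a finite subtree is the product of $\pi_iA_{ij}$ over its edges, divided by the product of $\pi_i^{\deg-1}$ over its vertices, with degrees taken in the subtree. By reversibility, this does not depend on a root. The law is therefore invariant under right multiplication.

Let $W$ be the set of words of length at most $n$. The probabilities are rational. Hence there are a finite set $\Omega$ and labellings $L_\omega$ of $W$, $\omega\in\Omega$, that have the above law when $\omega$ is uniform.

For a generator $s$, the families $(L_\omega(w))_w$ and $(L_\omega(ws))_w$, indexed by $w\in W\cap Ws^{-1}$, have the same law. Matching their fibres gives a permutation $\omega\mapsto s\omega$ of $\Omega$ with
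$$L_{s\omega}(w)=L_\omega(ws)\qquad(w,\ ws\in W).$$
The inverse permutation satisfies the same identity with $s^{-1}$. We obtain an action of $\mathbb F$ on $\Omega$. Applying the identity letter by letter gives $L_{w\omega}(1)=L_\omega(w)$ for $w\in W$.

Free groups are residually finite. So some normal subgroup of finite index acts trivially on $\Omega$ and contains no nontrivial word of length at most $2n$. Let $\Gamma$ be the Cayley graph of the quotient, and put
$$\iota(a)=|\Omega|^{-1/q}\big(z_{L_{a\omega}(1)}\big)_{\omega\in\Omega}.$$
If $d_\Gamma(a,a')=k\le n$, then $a'=wa$ for a reduced word $w$ of length $k$. Replacing $a\omega$ by $\omega$, we get
$$\|\iota(a')-\iota(a)\|^q=|\Omega|^{-1}\sum_\omega\|z_{L_\omega(w)}-z_{L_\omega(1)}\|^q=\delta(k)^q .$$

For (8), put $j=\lfloor T/2\rfloor$. Take three paths that leave one vertex in different directions and have lengths $j,j,k-j$. Their endpoints have mutual distances $2j,k,k$, so (7) gives $\delta(2j)\le2\delta(k)$. It also gives $\delta(T)\le\delta(2j)+\delta(1)$. ∎

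### 3.2. The Basic Construction

**Definition 4.** Let $R\ge40$ and $T\ge1$ be integers, let $\eta>0$, and put $S=R^4T$. An *$(R,T,\eta)$-configuration* in $E$ is a mapping $\iota$ into $E$ from the vertices of a finite connected 4-regular graph $\Gamma$ of girth greater than $10S$, such that

(i) $\|\iota(a)-\iota(a')\|\le\eta$ if $d_\Gamma(a,a')=1$;

(ii) $\|\iota(a)-\iota(a')\|\ge2$ if $T\le d_\Gamma(a,a')\le5S$.

In the next lemma, the Hilbert variable selects a tree inside a covering graph, and the Banach variable locates a point of that tree. The covering is the mod 2 homology cover used by Arzhantseva, Guentner and Špakula [2] and by Ostrovskii [16]. The partition in Step 2 is the standard one showing that trees have asymptotic dimension one. The use of girth against Markov type in Step 4 comes from Linial, Magen and Naor [11].

**Lemma 4.** *Let $\iota$ be an $(R,T,\eta)$-configuration in $E$. There are a finite set $X$ in the ball of radius $2R$ of $\ell_2$ and a mapping $f:X\times E\to\ell_2$ with*
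$$\|f\|\le R,\qquad\|f(u,v)-f(u',v')\|\le6\|u-u'\|+18R\|v-v'\|, \tag{9}$$
*and with the following property. Let $\tilde f:\ell_2\times E\to\ell_2$ extend $f$ and be $b$-Lipschitz in the first argument, where $10(b+4)\le R$. Then there are $u$ with $\|u\|=R$, and $v,v'$ in the image of $\iota$, such that*
$$\|v-v'\|\le\eta,\qquad\|\tilde f(u,v)-\tilde f(u,v')\|\ge\frac1{3\sqrt T}. \tag{10}$$

**Proof.** *Step 1: the covering graph.* Fix a vertex $a_0$ of $\Gamma$. Let $Y$ consist of the sets $p$ of edges whose odd-degree vertices form the set $\{a_0\}\triangle\{a\}$ for some vertex $a=a(p)$. Put $d(p,p')=|p\triangle p'|$, and write $\iota p=\iota(a(p))$.

If $d(p,p')\le5S$, then $p\triangle p'$ is a forest with at most two vertices of odd degree. It is therefore a path, possibly empty, from $a(p)$ to $a(p')$. By the girth condition,
$$d_\Gamma(a(p),a(p'))=d(p,p')\qquad\text{if }d(p,p')\le5S .$$
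Thus $Y_p=\{\omega\in Y:d(p,\omega)\le2S\}$ is isometric to a ball of radius $2S$ in the 4-regular tree. Also, by Definition 4(ii),
$$d(\omega,\omega')\le5S\ \text{ and }\ \|\iota\omega-\iota\omega'\|<2\quad\Longrightarrow\quad d(\omega,\omega')<T. \tag{11}$$

For $\lambda>0$, choose two unit vectors in the plane with inner product $e^{-1/\lambda}$. For each edge of $\Gamma$ take one or the other, according to whether the edge belongs to $p$, and form the tensor product. This gives unit vectors $\Phi_\lambda(p)$ with inner products $e^{-d(p,p')/\lambda}$. Hence
$$\min\{1,d(p,p')/\lambda\}\le\|\Phi_\lambda(p)-\Phi_\lambda(p')\|^2\le2d(p,p')/\lambda. \tag{12}$$
Put $t=R^2T$ and define, in $\ell_2$,
$$\Psi=R\Phi_t,\qquad\xi=R\Phi_S,\qquad u_p=\xi(p)+e_p,\qquad X=\{u_p:p\in Y\}.$$
Here the vectors $e_p$ are orthonormal and orthogonal to the image of $\xi$.

Finally, put $\Psi_p(\omega)=(1-d(p,\omega)/S)_+\Psi(\omega)$. By (12),
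$$\|\Psi_p(\omega)-\Psi_p(\omega')\|\le\sqrt{10}+5RT/S\le4\qquad\text{if }d(\omega,\omega')\le5T. \tag{13}$$

*Step 2: definition of $f$.* Root the tree $Y_p$ at $p$. Its $k$-th layer consists of the points with depth in $[kT,(k+1)T)$. Keep layer 0 as one class. For $k\ge1$, divide layer $k$ into classes according to the ancestor at depth $(k-1)T$.

Each class has diameter less than $4T$. Distinct classes whose layers have the same parity are more than $T$ apart. By (11), their images under $\iota$ are at least 2 apart.

Choose a point $\omega_U$ in each class $U$. For $v\in E$, put
$$\varphi_U(v)=(1-\operatorname{dist}(v,\iota U))_+,\qquad\chi_p(v)=(1-2\operatorname{dist}(v,\iota Y_p))_+,$$
$$f(u_p,v)=\chi_p(v)\,\frac{\sum_U\varphi_U(v)\Psi_p(\omega_U)}{\max\{1/2,\sum_U\varphi_U(v)\}} .$$
Clearly $\|f\|\le R$. At most two of the numbers $\varphi_U(v)$ are nonzero, so $v\mapsto(\varphi_U(v))_U$ is 4-Lipschitz into $\ell_1$. The mapping $\varphi\mapsto\varphi/\max\{1/2,\|\varphi\|_1\}$ is 4-Lipschitz on $\ell_1$, and $\chi_p$ is 2-Lipschitz. Therefore $f(u_p,\cdot)$ is $18R$-Lipschitz.

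We claim that
$$\|f(u_p,v)-\chi_p(v)\Psi_p(\omega)\|\le4\qquad\text{if }\omega\in Y_p,\ \|v-\iota\omega\|<1/2. \tag{14}$$
Indeed, $\sum_U\varphi_U(v)>1/2$, so the fraction defining $f$ is a convex combination. Each class with $\varphi_U(v)>0$ contains a point whose image is within $3/2$ of $\iota\omega$. By (11), $d(\omega_U,\omega)\le5T$, and (13) gives (14).

*Step 3: dependence on the first argument.* We show that, for all $p,p'\in Y$ and $v\in E$,
$$\|f(u_p,v)-f(u_{p'},v)\|\le8+2R\min\{1,d(p,p')/S\}. \tag{15}$$
For $d(p,p')>S$, this follows from $\|f\|\le R$. Let $d(p,p')\le S$, and choose $\omega\in Y_p\cup Y_{p'}$ with $\iota\omega$ nearest to $v$. If $\|v-\iota\omega\|\ge1/2$, both values of $f$ vanish. Otherwise, assume by symmetry that $\omega\in Y_p$.

If also $\omega\in Y_{p'}$, then $\chi_p(v)=\chi_{p'}(v)$ and $\|\Psi_p(\omega)-\Psi_{p'}(\omega)\|\le Rd(p,p')/S$. So (14) gives (15).

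If $\omega\notin Y_{p'}$, then $d(p',\omega)>2S$ and $d(p,\omega)>S$. Thus $\Psi_p(\omega)=0$, and $\|f(u_p,v)\|\le4$ by (14). Now either $f(u_{p'},v)=0$, or some $\omega'\in Y_{p'}$ has $\|v-\iota\omega'\|<1/2$. In the latter case $d(\omega,\omega')\le5S$, so $d(\omega,\omega')<T$ by (11). Then $d(p',\omega')>S$, and (14) gives $\|f(u_{p'},v)\|\le4$. This proves (15).

For $p\ne p'$, (12) and the Cauchy–Schwarz inequality bound the right side of (15) by
$$8+2\|\xi(p)-\xi(p')\|\le6\big(2+\|\xi(p)-\xi(p')\|^2\big)^{1/2}=6\|u_p-u_{p'}\| .$$
Hence (9) holds.

*Step 4: the lower bound.* Put $h(p)=\tilde f(\xi(p),\iota p)$. Since $\|u_p-\xi(p)\|=1$, (14) with $\omega=p$ gives
$$\|h(p)-\Psi(p)\|\le b+4. \tag{16}$$
Let $\gamma$ be the maximum of $\|\tilde f(\xi(p),\iota p)-\tilde f(\xi(p),\iota p')\|$ over pairs with $d(p,p')=1$. For such pairs, (12) gives
$$\|h(p)-h(p')\|\le\gamma+bR\sqrt{2/S}. \tag{17}$$

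Let $(p_j)$ be the simple random walk on $Y$, started from the uniform distribution. It is stationary and reversible. During the first $t\le S$ steps, its distance from $p_0$ increases by one with probability at least $3/4$, and otherwise decreases by one. So $\mathbb E\,d(p_t,p_0)\ge t/2$, while always $d(p_t,p_0)\le t$. By (12),
$$\mathbb E\|\Psi(p_t)-\Psi(p_0)\|^2\ge R^2/2 .$$
Apply the Markov type 2 inequality of Hilbert space to $h$. With (16) and (17), it gives
$$\frac R{\sqrt2}\le2(b+4)+\sqrt t\,\big(\gamma+bR\sqrt{2/S}\big)=2(b+4)+\sqrt2\,b+R\sqrt T\,\gamma .$$
Since $b+4\le R/10$, we obtain
$$\sqrt T\,\gamma\ge\frac1{\sqrt2}-\frac{2+\sqrt2}{10}>\frac13,$$
which proves (10). ∎

We now join a sequence of these examples into one admissible mapping. For $k\ge1$, put
$$R_k=10(k+4),\qquad\lambda_k=4^{-k}/R_k .$$

**Lemma 5.** *Suppose that $E$ contains an $(R_k,T_k,\eta_k)$-configuration $\iota_k$ for each $k\ge1$, and let $0<\varepsilon<1$. There are a nonexpansive mapping $g_1:\ell_2\to\ell_2$ and a mapping $F:\ell_2\times E\to\ell_2$ with the following properties.*

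*(a) With respect to $(g_1,I)$, the mapping $F$ is $(1-\varepsilon)$-strongly monotone and $(1+\varepsilon,\varepsilon,\theta)$-continuous for every $\theta\in(0,1]$.*

*(b) Let $\tilde F$ be a factor that is Lipschitz in the first argument, uniformly in the second. For all large $k$ there are $u$ with $\|u\|\le3$, and $v,v'$ in the image of $\iota_k$, such that*
$$\|v-v'\|\le\eta_k,\qquad\|\tilde F(u,v)-\tilde F(u,v')\|\ge\frac{\varepsilon\lambda_k}{21\sqrt{T_k}}. \tag{18}$$

**Proof.** Take $X_k,f_k$ from Lemma 4. We may place all $X_k$ in a closed subspace $H_0$ of infinite dimension and infinite codimension. Fix a unit vector $e\in H_0$, and put $c_k=8\cdot4^{-k}e$. On $X_*=\bigcup_k(c_k+\lambda_kX_k)$, define
$$f(c_k+\lambda_ku,v)=\lambda_kf_k(u,v).$$
For $j>k$, the $j$-th and $k$-th pieces are at least $3\cdot4^{-k}$ apart, while the values of $f$ on them differ by at most $2\cdot4^{-k}$. By (9), $f$ is thus 6-Lipschitz in the first argument, $\|f\|\le1$, and
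$$\|f(u,v)-f(u,v')\|\le5\min\{1,\|v-v'\|\}. \tag{19}$$

Next we make the domain connected. List $X_*$ as $x_1,x_2,\dots$, and choose orthonormal vectors $e'_i$ orthogonal to $H_0$. Add the segments $x_i+se'_i$, $0\le s\le2$, and put
$$f(x_i+se'_i,v)=(1-s)_+f(x_i,v).$$
Add also the segments from $x_i+2e'_i$ to $x_{i+1}+2e'_{i+1}$, and put $f=0$ there. These last segments are at distance at least $\sqrt2$ from $H_0$. Hence, on the enlarged set, $f$ is 7-Lipschitz in the first argument and still satisfies (19).

The enlarged set is the image of a unit-speed curve $\zeta:[0,\infty)\to\ell_2$. Define
$$g_1(x)=\zeta(\|x\|),\qquad F(x,y)=g_1(x)+\frac\varepsilon7f(g_1(x),y).$$
Then $g_1$ is nonexpansive and (a) holds.

If $\tilde F$ is as in (b), then $\tilde f(u,v)=7(\tilde F(u,v)-u)/\varepsilon$ extends $f$ and is $b$-Lipschitz in $u$ for some $b$. For $k\ge b$, apply (10) to $\lambda_k^{-1}\tilde f(c_k+\lambda_ku,v)$. This gives (18) at a point of norm at most $9\cdot4^{-k}\le3$. ∎

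## 4. Parametric Variational Inclusions

In the examples of this section $g_2=I$. The second variable of (1) may therefore also be read as a parameter that ranges over all of $E$.

### 4.1. Necessity of Markov Type

**Theorem 2.** *Let $Z$ be a Banach space, let $1<q\le2$, and let $E=\ell_q(Z)$. The following are equivalent.*

*(a) $Z$ has Markov type $q$.*

*(b) For every Hilbert space $H$ and all $g_1,g_2$, every $q/2$-admissible mapping has a $q/2$-factor.*

*(c) For $H=\ell_2$, nonexpansive $g_1$ and $g_2=I$, every mapping that is both 1-admissible and $q/2$-admissible has a factor, not necessarily monotone, that is $(\beta',\sigma',q/2)$-continuous for some $\beta',\sigma'$.*

**Proof.** Summing (2) over coordinates shows that $E$ inherits Markov type $q$ from $Z$. So (a) implies (b) by Theorem 1. Clearly (b) implies (c).

Suppose that (a) fails. Choose $\mu_k\ge2$ with $\lambda_k\mu_k^{q/2}\ge k$. For each $k$ there are a reversible chain, points of $Z$ and a time $T_k$ such that
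$$\delta(T_k)>\mu_kT_k^{1/q}\,\delta(1).$$
Approximating the symmetric array $(\pi_iA_{ij})$ by a rational one preserves this strict inequality. Rescale the points so that $\delta(T_k)=8$. Then
$$\delta(1)\le\eta_k:=8\mu_k^{-1}T_k^{-1/q}\le4 .$$
Apply Lemma 3 with $n=5R_k^4T_k$. By (8), $\delta(j)\ge2$ for $T_k\le j\le n$. By (7), we have an $(R_k,T_k,\eta_k)$-configuration in $E$.

Let $F$ be given by Lemma 5. If it had a factor as in (c), then (18) would give
$$\sigma'\ge\frac{\varepsilon\lambda_k}{21\sqrt{T_k}\,\eta_k^{q/2}}\ge\frac{\varepsilon\lambda_k\mu_k^{q/2}}{168}\ge\frac{\varepsilon k}{168}$$
for all large $k$. This is impossible, so (c) fails. ∎

**Corollary 2.** *A Banach space $Z$ has Markov type 2 if and only if every Lipschitz mapping from a subset of $\ell_2(Z)$ into $\ell_2$ has a Lipschitz extension to $\ell_2(Z)$.*

**Proof.** The forward implication is Ball's theorem, and is contained in Lemma 2. Suppose that $Z$ fails Markov type 2. Theorem 2 gives a Lipschitz mapping $F_0$ on a subset of $\ell_2\oplus_2\ell_2(Z)$ with no Lipschitz extension to that space. Since $Z\ne\{0\}$, that space embeds isometrically in $\ell_2(Z)$. ∎

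### 4.2. Optimal Exponent and Sensitivity Analysis

We say that $E$ *contains the spaces $\ell_q^N$ uniformly* if there are a constant $C$ and linear mappings $J_N:\ell_q^N\to E$ with $\|z\|\le\|J_Nz\|\le C\|z\|$ for all $N$ and $z$.

**Theorem 3.** *Let $1\le q<2$, let $E$ contain the spaces $\ell_q^N$ uniformly, and let $0<\varepsilon<1$. There are a nonexpansive mapping $g_1$ on $\ell_2$ and a mapping $F$, $(1-\varepsilon)$-strongly monotone and $(1+\varepsilon,\varepsilon,1)$-continuous with respect to $(g_1,I)$, that has no local $\theta$-factor for any $\theta>q/2$.*

*In particular, if $E$ is an infinite-dimensional $L_q$ space, then all 1-admissible mappings on $\ell_2\times E$ have local $\theta$-factors if and only if $\theta\le q/2$.*

**Proof.** Put $T_k=2^{k^2}$. Consider the symmetric chain on $\{-4,4\}\subset\mathbb R$ that changes state with probability $1/(2T_k)$. For this chain,
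$$\delta(j)^q=\tfrac12\,8^q\big(1-(1-1/T_k)^j\big).$$
So $\delta(1)\le8T_k^{-1/q}$, and $\delta(j)\ge8\cdot4^{-1/q}\ge2$ for $j\ge T_k$.

Lemma 3, followed by $J_N$, gives $(R_k,T_k,\eta_k)$-configurations with $\eta_k=8CT_k^{-1/q}$. All of them lie in the ball of radius $8C$ of $E$. Take $F$ from Lemma 5. By (18), the Hölder constant of a local $\theta$-factor on the set $\{\|u\|\le3,\ \|v\|\le8C\}$ is at least
$$\frac{\varepsilon\lambda_k}{21(8C)^\theta}\,T_k^{\theta/q-1/2}$$
for all large $k$. For $\theta>q/2$, this tends to infinity.

An infinite-dimensional $L_q$ space contains $\ell_q$. It has Markov type $q$, by Lemma 1 if $q>1$ and trivially if $q=1$. The last assertion now follows from Corollary 1. ∎

**Remark 2.** Let $E$ be infinite-dimensional, and let $p$ be the supremum of its Rademacher types. By the Maurey–Pisier theorem [13], $E$ contains the spaces $\ell_p^N$ uniformly. So, if $p<2$, no exponent above $p/2$ can be guaranteed for $E$.

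**Remark 3.** The same exponent governs the sensitivity of solutions. Let $\tilde F$ be a factor that is $\alpha'$-strongly monotone and $\beta'$-Lipschitz in the first argument, and let $M$ be maximal monotone. The inclusion $\tilde F(u,v)+M(u)\ni0$ has a unique solution $u(v)$. Monotonicity gives
$$\alpha'\|u(v)-u(v')\|\le\|\tilde F(u(v),v)-\tilde F(u(v),v')\| .$$
For the factor of Corollary 1, the solution is therefore $q/2$-Hölder on bounded sets.

Conversely, for $M\equiv-w$, the right side is at most $\beta'\|u(v)-u(v')\|$. Choose $w=\tilde F(u,v)$ at the points in (18). It follows that, for every such factor of the mapping in Theorem 3, the solutions satisfy no Hölder estimate of order above $q/2$ on $\|v\|\le8C$ that is uniform in $w$.

## 5. Conclusion

For a system with one Hilbert variable, the geometry of the other space controls whether $g_1,g_2$ can be removed from the Hilbert-valued mapping without leaving the Lipschitz class. This is always possible when that space is 2-uniformly smooth. It can be impossible when the space is $\ell_q$, $1<q<2$, however weak the coupling, and the best general substitute is Hölder continuity of order $q/2$ on bounded sets. For the spaces $\ell_2(Z)$, the exact condition is Markov type 2.

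Our proof of necessity uses many copies of $Z$ to turn averages into distances. We do not know whether $\ell_q(Z)$ can be replaced by $Z$ in Theorem 2. We have also not treated the case in which the first space is not a Hilbert space.
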